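# Data Length Needed by Overlap Group Penalties for Variable Selection in Polynomial System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract** - The overlap group Lasso of Cheng and Bai selects the variables of a nonlinear system by penalizing, for each variable, the norm of all coefficients that involve it. This paper determines how short the data record can be for such penalties. Consider polynomials of degree $L\ge2$ in $q$ variables, $s\ge L$ of which contribute, and equally weighted group norms raised to a power $\gamma\in(0,1]$. With fewer than

$$N_*=\binom qL\Big(\frac sq\Big)^{2/\gamma-1}$$

data, no open-loop input allows the penalized estimator to identify all such systems. For fixed $L$, $s$ and $\gamma>2/(L+1)$, the bound is asymptotically exact, including its constant. It is attained by one record of a finite impulse response system with iid input, provided the basis is orthonormal and the contributions are large enough relative to the noise. For bounded inputs and Gaussian noise, $O(\log q)$ data suffice exactly when $\gamma\le2/(L+1)$. The original estimator, with monomials and least squares weights, is also studied. For $L\ge7$ and Gaussian input and noise, it needs at least order $q^{\lfloor(3L-5)/2\rfloor}$ data to locate a random pure delay, however it is tuned.

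## 1. Introduction

A nonlinear model with many candidate variables has a very large number of coefficients, while an experiment has limited length. If only a few variables matter, one hopes that the required data length is governed by those few and depends only weakly on the rest. This is a main reason for selecting variables.

The systems studied here have the form

$$y(k)=f(x_1(k),\dots,x_q(k))+v(k),\qquad k=1,\dots,N,\tag{1}$$

where $v$ is noise and $f$ is an unknown polynomial of degree at most $L$ that depends on at most $s$ variables. The main example is the nonlinear finite impulse response (FIR) system, in which $x_i(k)=u(k-i)$.

Cheng and Bai [1] expand $f$ in $M$ basis functions and collect the coefficients that involve $x_i$ into one group. The group vanishes exactly when $\partial f/\partial x_i\equiv0$, so a weighted sum of the group norms is a natural penalty. They give consistency results and argue that the curse of dimensionality is avoided. Their results and their weights, however, require $N\ge M$, and $M\sim q^L/L!$ for polynomials.

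The goal of this paper is to find how far below $M$ the data length can be brought. Section 2 treats equal weights and allows the group norms to be raised to a power $\gamma\le1$. It gives a lower bound for every open-loop experiment, and upper bounds for FIR systems with iid input, an orthonormal basis and fixed $L$ and $s$. Section 3 returns to the basis and weights of [1]. All results concern global minimizers.

## 2. Data length for overlap group penalties

Let $L\ge2$. Let $\psi_0=1,\psi_1,\psi_2,\dots$ be polynomials with $\deg\psi_j=j$, and write

$$f(x)=\sum_{1\le|\alpha|\le L}\beta^*_\alpha\phi_\alpha(x),\qquad \phi_\alpha(x)=\prod_{i=1}^q\psi_{\alpha_i}(x_i).$$

As in the examples of [1], there is no constant basis function. Let $\Phi$ be the $N\times M$ matrix with entries $\phi_\alpha(x(k))$, and let $Y$ be the output vector. On $\mathbb R^N$ we use the inner product $\langle r,r'\rangle_N=r^Tr'/N$ and its norm $\|\cdot\|_N$. Unmarked norms are Euclidean.

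The groups are $S_i=\{\alpha:\alpha_i>0\}$. For $0<\gamma\le1$ and $A\subset\{1,\dots,q\}$, put

$$\eta_i(\beta)=\Big(\sum_{\alpha\in S_i}\beta_\alpha^2\Big)^{1/2},\qquad P_A(\beta)=\sum_{i\in A}\eta_i(\beta)^\gamma,\qquad P=P_{\{1,\dots,q\}}.$$

An estimate $\tilde\beta$ is any minimizer of

$$J(\beta)=\tfrac12\|Y-\Phi\beta\|_N^2+\lambda P(\beta),\qquad\lambda>0.\tag{2}$$

It *selects* $x_i$ if $\eta_i(\tilde\beta)>0$. The case $\gamma=1$ is the overlap group Lasso with equal weights. For noise-free data we also consider

$$\min P(\beta)\quad\text{subject to}\quad\Phi\beta=\Phi\beta^*.\tag{3}$$

Each $P_A$ is subadditive. Every coefficient lies in at least one and at most $L$ groups, so

$$P(\beta)\ge\|\beta\|^\gamma,\qquad P_A(\beta)\le|A|^{1-\gamma/2}L^{\gamma/2}\|\beta\|^\gamma,\tag{4}$$

where the second bound uses Hölder's inequality.

Let $I(A)$ be the set of indices $\alpha$ that involve only variables in $A$. Let $\mathcal M(A)\subset I(A)$ consist of those that involve $L$ distinct variables. These are identified with the $L$-element subsets of $A$. For example, if $|A|=s\ge L$ and a unit vector has entries of equal magnitude on $\mathcal M(A)$ and zeros elsewhere, then $\eta_i^2=L/s$ for $i\in A$. Its penalty is

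$$\kappa=s^{1-\gamma/2}L^{\gamma/2}.$$

The first result shows that, on a short record, some such vector can be imitated more cheaply by using all $q$ variables. Define

$$N_*=\binom qL\Big(\frac sq\Big)^{2/\gamma-1}.\tag{5}$$

**Theorem 2.1** *Let $L\le s\le q$ and $0<\gamma\le1$. Let $\Phi$ be any real $N\times M$ matrix with $N<N_*$. Then there is a unit vector $\beta^*$ with $s$ contributing variables that does not solve (3). Moreover, for every $Y\in\mathbb R^N$ and every $\lambda>0$, every minimizer of (2) satisfies*

$$\|\tilde\beta-\beta^*\|^\gamma\ge\tfrac12\big(1-(N/N_*)^{\gamma/2}\big).$$

Proof: Let $\Pi$ be the orthogonal projection onto the row space of $\Phi$. Choose an $s$-element set $A$ uniformly at random, and give $\beta^*$ the entries $\pm\binom sL^{-1/2}$ on $\mathcal M(A)$, with independent fair signs. Then

$$E\|\Pi\beta^*\|^2=\binom qL^{-1}\sum_{\alpha\in\mathcal M(\{1,\dots,q\})}\Pi_{\alpha\alpha}\le N\Big/\binom qL.$$

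Fix an outcome for which $\|\Pi\beta^*\|^2$ is at most this bound. By (4),

$$P(\Pi\beta^*)\le\kappa(N/N_*)^{\gamma/2}<\kappa=P(\beta^*).$$

Since $\Phi\Pi\beta^*=\Phi\beta^*$, the first claim follows.

Now let $\delta=\tilde\beta-\beta^*$. The vectors $\tilde\beta$ and $\delta+\Pi\beta^*$ give the same fit. Therefore

$$\kappa-P_A(\delta)+P_{A^c}(\delta)\le P(\tilde\beta)\le P(\delta+\Pi\beta^*)\le P_A(\delta)+P_{A^c}(\delta)+P(\Pi\beta^*).$$

By (4) again,

$$2\kappa\|\tilde\beta-\beta^*\|^\gamma\ge\kappa-P(\Pi\beta^*),\tag{6}$$

which proves the second claim. ∎

Theorem 2.1 allows arbitrary linear measurements of the coefficients. We next show that an ordinary FIR experiment attains its bound.

**Assumption 2.1**

1) $L\ge2$, $s\ge L$ and $\gamma$ are fixed, and $q\to\infty$.

2) $x_i(k)=u(k-i)$, where $u$ is iid with a fixed density and finite moments of all orders. The $\psi_j$ are orthonormal for this density.

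3) $v=\sigma e$ with $\sigma\ge0$ fixed. The sequence $e$ is iid and independent of $u$. Its law is fixed and has zero mean, unit variance and finite moments of all orders.

Below, $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $q$, $N$, $\lambda$ or $\beta^*$.

**Theorem 2.2** *Suppose Assumption 2.1 holds and $2/(L+1)<\gamma\le1$. Fix $0<\varepsilon<1$.*

*1) Let $N\ge(1+\varepsilon)N_*$. There are constants $C_1,C_2$ such that, with probability tending to one, the following holds for all $\beta^*$ with at most $s$ contributing variables. The vector $\beta^*$ is the unique solution of (3). For every $\lambda>0$ with*

$$\lambda\ge C_1\sigma^{2-\gamma}(N_*/N)^{\gamma/2},\tag{7}$$

*every minimizer of (2) selects only contributing variables and satisfies*

$$\|\tilde\beta-\beta^*\|\le C_2\lambda^{1/(2-\gamma)}.$$

*In particular, selection is exact if every nonzero $\eta_i(\beta^*)$ exceeds $C_2\lambda^{1/(2-\gamma)}$.*

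*2) Let $q^\varepsilon\le N\le(1-\varepsilon)N_*$. Let $A$ be a uniformly random $s$-element set, independent of $u$ and $e$, and let*

$$f=\binom sL^{-1/2}\sum_{\alpha\in\mathcal M(A)}\phi_\alpha.$$

*With probability tending to one, for every $\lambda>0$, every nonzero minimizer of (2) selects a variable outside $A$.*

The proof uses two facts and two lemmas. Call an event *negligible* if its probability is $O(q^{-n})$ for every $n$.

*Fact 1.* Let $Q$ be a polynomial of bounded degree in the samples of $u$ and $e$. Then $\|Q\|_{L^p}\le C_pE|Q|$ for every finite $p$. Hence, for fixed $\xi>0$, the event $|Q|>q^\xi E|Q|$ is negligible, uniformly in $Q$.

To prove this, reveal the samples one at a time. The martingale difference at a sample $z$ has the form $D=\sum_{j\ge1}\chi_j(z)Q_j$. Here the $\chi_j$ are orthonormal polynomials for the law of $z$, and the $Q_j$ are polynomials of lower degree than $Q$ in the earlier samples. By induction on the degree, $\|D\|_{L^p}\le C\|D\|_{L^2}$. For $p\ge2$, Burkholder's square function inequality [2] and Minkowski's inequality give $\|Q-EQ\|_{L^p}^2\le C_p\sum\|D\|_{L^p}^2$. Thus $\|Q\|_{L^p}\le C\|Q\|_{L^2}$. Finally, $\|Q\|_{L^2}\le\|Q\|_{L^1}^{1/3}\|Q\|_{L^4}^{2/3}$ allows $L^2$ to be replaced by $L^1$.

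*Fact 2.* Let $B$ be a set of lags of bounded size. Let $\zeta_1,\dots,\zeta_m$ be polynomials in $e$ and $(x_i)_{i\in B}$, with bounded degrees and coefficients. Then the joint cumulant of the $m$ sums $N^{-1/2}\sum_k\zeta_j(k)$ is $O(N^{1-m/2})$.

Indeed, join two times when they are equal or their difference lies in $B-B$. The cumulant of $\zeta_1(k_1),\dots,\zeta_m(k_m)$ is bounded, and it vanishes unless $k_1,\dots,k_m$ form a connected graph. There are $O(N)$ such tuples.

In particular, a centered sum of this kind has bounded variance. By Fact 1, it exceeds $q^\xi$ in magnitude only on a negligible event.

For $|A|\le s$, let $H_A$ be the span of the orthonormal functions $1$, $e$ and $\phi_\alpha$, $\alpha\in I(A)$. Its dimension is bounded. Inside $\langle\cdot,\cdot\rangle_N$, a function stands for its vector of $N$ sample values. Put

$$W_\alpha(g)=\sqrt N\,\langle g,\phi_\alpha\rangle_N.$$

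**Lemma 2.1** *Suppose Assumption 2.1 holds and $N\ge q^\nu$ for a fixed $\nu>0$. Put $c_0=\min(1,\nu/2)/8$ and fix $\xi>0$. With probability tending to one, for all $|A|\le s$ and all $g\in H_A$ with $Eg^2=1$,*

*(a) $\big|\|g\|_N^2-1\big|\le q^\xi/\sqrt N$;*

*(b) $|W_\alpha(g)|\le q^\xi$ for all $\alpha\notin I(A)$;*

*(c) $\Big|\sum_{\alpha\in\mathcal M(A^c)}\big(W_\alpha(g)^2-1\big)\prod_{i\in\alpha}t_i\Big|\le q^{L-c_0}$ for all $t\in[0,1]^q$.*

Proof: With $Eg^2$ written in place of $1$, each expression is a linear or quadratic form in $g$. By polarization it suffices to bound it, with a slightly smaller power of $q$, for the basis functions of $H_A$ and their normalized pairwise sums. There are polynomially many choices of $A$, $g$ and $\alpha$. We may therefore fix them and show that failure is negligible. For (a) and (b) this follows from the two facts, since the sums are centered.

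For (c), define a $q\times q^{L-1}$ matrix $\Delta$, with rows indexed by lags $i$ and columns by $(L-1)$-tuples $K$ of lags. Put $\Delta_{iK}=W_\alpha(g)^2-1$ if the entries of $(i,K)$ form a set $\alpha\in\mathcal M(A^c)$, and $\Delta_{iK}=0$ otherwise. The sum in (c) equals $t^T\Delta\,t^{\otimes(L-1)}/L!$. Its magnitude is at most $q^{L/2}\|\Delta\|_{\rm op}\le q^LZ^{1/4}$, where

$$Z=q^{-2L}\operatorname{tr}\big[(\Delta\Delta^T)^2\big]=q^{-2L}\sum_{i,i',K,K'}\Delta_{iK}\Delta_{i'K}\Delta_{i'K'}\Delta_{iK'}.$$

Call $(i,i',K,K')$ *generic* if its $2L$ entries are distinct, lie outside $A$, and satisfy no relation

$$j_1-j_2=j_3-j_4,$$

where $j_1\ne j_2$ are entries, $j_3$ and $j_4$ are entries or elements of $A$, and $j_3\ne j_1$. Each such relation has a nonzero coefficient on $j_1$. Thus all but a fraction $O(1/q)$ of the tuples are generic.

Take a generic tuple, and let $\alpha,\alpha'$ be among its four sets. Consider

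$$E\big[g(k)\phi_\alpha(x(k))\,g(l)\phi_{\alpha'}(x(l))\big].$$

For $j\in\alpha$, the sample $u(k-j)$ enters $\phi_\alpha(x(k))$ through a centered factor and does not enter $g(k)$. So the expectation vanishes unless $j+l-k\in\alpha'\cup A$ for every $j\in\alpha$. Since $L\ge2$, genericity forces $l=k$, and then $\alpha=\alpha'$. In that case the expectation is one.

The four variables $W_\alpha(g)$ therefore have zero mean and identity covariance. By Fact 2, their cumulants of orders three to eight are $O(N^{-1/2})$. The expected product of the four factors $W_\alpha(g)^2-1$ is thus within $O(N^{-1/2})$ of its Gaussian value, which is zero. The nongeneric terms have bounded expectations, so

$$EZ=O(q^{-1}+N^{-1/2})=O(q^{-8c_0}).$$

Since $Z$ is a nonnegative polynomial of bounded degree, the event $Z>q^{-6c_0}$ is negligible by Fact 1. This proves (c). ∎

The second lemma is deterministic. Put

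$$\theta=\frac{2/\gamma-1}{L},$$

so that $\theta<1$ exactly when $\gamma>2/(L+1)$.

**Lemma 2.2** *Let $|A|\le s$. Let $h$ vanish on $I(A)$ and satisfy $P_{A^c}(h)=1$. For $i\notin A$, put $p_i=\eta_i(h)^\gamma$. For $\alpha\notin I(A)$, let $T_\alpha$ be the set of variables of $\alpha$ outside $A$, and put $w_\alpha=\prod_{i\in T_\alpha}p_i^\theta$. Then*

$$\sum_{\alpha:\,h_\alpha\ne0}|T_\alpha|\frac{h_\alpha^2}{w_\alpha}\le1,\qquad \sum_{\alpha\in\mathcal F}w_\alpha\le C|\mathcal F|^{\max(1-\theta,0)}\tag{8}$$

*for every nonempty family $\mathcal F$ of indices outside $I(A)$.*

Proof: We have $\sum p_i=1$ and $1\le|T_\alpha|\le L$. If $h_\alpha\ne0$, the arithmetic-geometric mean inequality gives

$$w_\alpha^{-1}\le\prod_{i\in T_\alpha}p_i^{-L\theta/|T_\alpha|}\le\frac1{|T_\alpha|}\sum_{i\in T_\alpha}p_i^{1-2/\gamma}.$$

Multiply by $|T_\alpha|h_\alpha^2$ and sum. The right side becomes $\sum_{p_i>0}\eta_i(h)^2p_i^{1-2/\gamma}=\sum p_i=1$.

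Each set occurs as $T_\alpha$ for a bounded number of indices $\alpha$. Hence

$$\sum_\alpha w_\alpha^{1/\theta}\le C\prod_{i\notin A}(1+p_i)\le C.$$

The second bound follows from Hölder's inequality if $\theta<1$, and from $w_\alpha\le w_\alpha^{1/\theta}$ if $\theta\ge1$. ∎

Proof of Theorem 2.2: (1) Put $a=L(1-\theta)=L+1-2/\gamma>0$, so that $N_*\sim s^{2/\gamma-1}q^a/L!$. We work on the event of Lemma 2.1, with $\nu=a/2$ and a sufficiently small $\xi<a/2$. All the estimates below are uniform in $A$, $g$ and $h$.

*Step 1: correlation with the noncontributing variables.* Take $h$ as in Lemma 2.2, and $g\in H_A$ with $Eg^2=1$. Let $R=q^{c_0/(2L)}$, and call $i\notin A$ *heavy* if $p_i>R/q$. There are at most $q/R$ heavy variables.

Let $\mathcal G$ consist of the members of $\mathcal M(A^c)$ with no heavy variable, and let $\mathcal F$ consist of all other indices outside $I(A)$. Only $O(q^{L-1})$ indices lie outside $\mathcal M(A^c)$, so $|\mathcal F|\le Cq^L/R$. By (b) and (8), for small $\xi$,

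$$\sum_{\mathcal F}W_\alpha(g)^2w_\alpha\le Cq^{2\xi+a}R^{-(1-\theta)}=o(q^a).$$

Apply (c) with $t_i=(qp_i/R)^\theta$ for nonheavy $i\notin A$, and $t_i=0$ otherwise. Since $\sum p_i^\theta\le q^{1-\theta}$,

$$\sum_{\mathcal G}W_\alpha(g)^2w_\alpha\le\frac{(\sum p_i^\theta)^L}{L!}+\Big(\frac Rq\Big)^{L\theta}q^{L-c_0}\le(1+o(1))\frac{q^a}{L!}.$$

By (8), the sum of $h_\alpha^2/w_\alpha$ is at most $1/L$ over $\mathcal G$ and at most $1$ over $\mathcal F$. Cauchy–Schwarz on each family gives

$$\Big|\sum_\alpha W_\alpha(g)h_\alpha\Big|\le(1+o(1))\Big(\frac{q^a}{L\cdot L!}\Big)^{1/2}=(1+o(1))N_*^{1/2}\kappa^{-1/\gamma}.$$

By homogeneity, for every $g\in H_A$ and every $h$ vanishing on $I(A)$,

$$|\langle g,\Phi h\rangle_N|\le(1+o(1))\,\tau\,(Eg^2)^{1/2},\qquad \tau=\Big(\frac{N_*}N\Big)^{1/2}\Big(\frac{P_{A^c}(h)}\kappa\Big)^{1/\gamma}.\tag{9}$$

Also, (a) and polarization give, for every $\delta$ supported on $I(A)$,

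$$|\langle v,\Phi\delta\rangle_N|\le\sigma(N_*/N)^{1/2}\|\delta\|.\tag{10}$$

*Step 2: removal of the noncontributing variables.* Let $A$ be the set of contributing variables, and put $\vartheta=(N_*/N)^{\gamma/2}\le(1+\varepsilon)^{-\gamma/2}$. Write a candidate as $\beta=b+h$, with $b$ supported on $I(A)$ and $h$ vanishing there. Suppose $h\ne0$.

Let $\Phi\delta$, with $\delta$ supported on $I(A)$, be the orthogonal projection of $\Phi h$ onto the span of the columns in $I(A)$. Since $\|\Phi\delta\|_N^2=\langle\Phi\delta,\Phi h\rangle_N$, (a) and (9) give $\|\delta\|\le(1+o(1))\tau$. Moreover, $P(\beta)\ge P(b)+P_{A^c}(h)$. Thus

$$P(b+\delta)-P(\beta)\le\kappa\|\delta\|^\gamma-P_{A^c}(h)\le-\big(1-(1+o(1))\vartheta\big)P_{A^c}(h)\le-cP_{A^c}(h).\tag{11}$$

If $\Phi\beta=\Phi\beta^*$, then $\Phi h$ already lies in that span, and $b+\delta$ is also feasible for (3). So a solution of (3) has $h=0$, and it equals $\beta^*$ by (a).

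For (2), let $\perp$ denote the component orthogonal to the same span. Replacing $\beta$ by $b+\delta$ raises the quadratic term by

$$\tfrac12\|v^\perp\|_N^2-\tfrac12\|v^\perp-(\Phi h)^\perp\|_N^2\le\min\big\{\tfrac12\|v^\perp\|_N^2,\ \langle v^\perp,\Phi h\rangle_N\big\}.$$

By (a), $v^\perp$ is the sample vector of some $g\in H_A$ with $Eg^2\le C\sigma^2$. By (9), the increase is at most

$$C\min(\sigma^2,\sigma\tau)\le C\sigma^{2-\gamma}\tau^\gamma\le C\sigma^{2-\gamma}\vartheta P_{A^c}(h).$$

For large $C_1$, (7) and (11) now imply $J(b+\delta)<J(\beta)$. Every minimizer is therefore supported on $I(A)$.

Finally, let $\delta=\tilde\beta-\beta^*$. The inequality $J(\tilde\beta)\le J(\beta^*)$, with (a), (4) and (10), gives

$$c\|\delta\|^2\le\sigma(N_*/N)^{1/2}\|\delta\|+\lambda\kappa\|\delta\|^\gamma.$$

Since $\gamma/(2-\gamma)\le1$, condition (7) implies $\sigma(N_*/N)^{1/2}\le C\lambda^{1/(2-\gamma)}$. The error bound follows.

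(2) We work on the event of Lemma 2.1 with $\nu=\varepsilon$ and $\xi<\varepsilon/2$.

*Step 1: a cheap imitation exists for most $A$.* Let $b$ be a unit vector supported on $\mathcal M(A)$, and put $r=\Phi b$. The entries of $\Phi^Tr$ in $I(A)$ are $O(N)$, and the others are $\sqrt N\,W_\alpha(r)$. By (b), by (c) with all $t_i=1$, and because $N=O(q^{L-1})$,

$$\|\Phi^Tr\|^2\le(1+o(1))N\binom qL.$$

The vector $\Phi^Tr$ lies in the row space of $\Phi$, so

$$\|\Pi b\|^2\ge\frac{(b^T\Phi^Tr)^2}{\|\Phi^Tr\|^2}\ge(1-o(1))N\Big/\binom qL.$$

Hence, for every $A$, all eigenvalues of the principal submatrix of $N^{-1}\binom qL\Pi$ indexed by $\mathcal M(A)$ are at least $1-o(1)$. Since $\operatorname{tr}\Pi\le N$, the average over $A$ of the trace of this submatrix is at most its dimension $\binom sL$. By Markov's inequality, its largest eigenvalue is $1+o(1)$ for all but a vanishing fraction of the sets $A$. So, with probability tending to one,

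$$P(\Pi\beta^*)\le\rho\kappa,\qquad\rho=(1-\varepsilon/2)^{\gamma/2}<1.\tag{12}$$

*Step 2: no value of $\lambda$ works.* Suppose that, along a sequence $q\to\infty$, there are realizations satisfying (a) and (12), parameters $\lambda_q$, and nonzero minimizers $\tilde\beta_q$ supported on $I(A)$. We derive a contradiction.

Relabel $A$ as $\{1,\dots,s\}$. For $b$ supported on $I(A)$, the quadratic term of (2) equals $\frac12(1+o(1))(\|b-\beta^*\|^2+\sigma^2)$, uniformly in $b$. Thus $J(\tilde\beta_q)\le J(0)$ shows that $\tilde\beta_q$ is bounded. Pass to a subsequence with $\tilde\beta_q\to\bar b$ and $\lambda_q\to\bar\lambda\in[0,\infty]$.

If $\bar\lambda=0$, then $J(\tilde\beta_q)\le J(\beta^*)$ forces $\bar b=\beta^*$. This contradicts (6) and (12), so $\bar\lambda>0$.

The inequality $J(\tilde\beta_q)\le J(0)$ also gives

$$\lambda_qP(\tilde\beta_q)\le\langle Y,\Phi\tilde\beta_q\rangle_N=\beta^{*T}\tilde\beta_q+o(\|\tilde\beta_q\|).$$

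By (4), it follows that $\bar\lambda<\infty$, and that $\bar b\ne0$ if $\gamma<1$. If $\gamma=1$, Cauchy–Schwarz in each group gives $P(b)\ge\kappa\beta^{*T}b$, and so $\bar\lambda\kappa\le1$.

The limit $\bar b$ minimizes

$$F(b)=\tfrac12\|b-\beta^*\|^2+\bar\lambda P(b)$$

over the vectors supported on $I(A)$. Comparing $\tilde\beta_q$ with $t\Pi\beta^*$ and using (12), we also obtain

$$F(\bar b)\le\tfrac12(1-t)^2+\rho\bar\lambda\kappa t^\gamma\qquad\text{for all }t\ge0.\tag{13}$$

If $\bar b=0$, then $\gamma=1$, $\bar\lambda\kappa\le1$ and $F(\bar b)=\frac12$. Thus (13) fails for small $t>0$.

Suppose $\bar b\ne0$. Minimizers of $F$ are nonnegative and supported on $\mathcal M(A)$, since setting an offending entry to zero lowers $F$. For nonnegative $b,b'$, concavity of $z\mapsto z^{\gamma/2}$ gives

$$F(b\vee b')+F(b\wedge b')\le F(b)+F(b'),$$

where $\vee$ and $\wedge$ are the entrywise maximum and minimum. Hence the maximum of two minimizers is a minimizer. Take the maximum of the images of $\bar b$ under all permutations of $A$. It is a minimizer of the form $t\beta^*$ with $t>0$. Then $F(\bar b)=\frac12(1-t)^2+\bar\lambda\kappa t^\gamma$, which contradicts (13). ∎

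At $\gamma=2/(L+1)$, formula (5) tends to $s^L/L!$ and no longer grows with $q$. From this exponent downward, a logarithmic record is enough.

**Theorem 2.3** *Suppose Assumption 2.1 holds, $u$ is bounded, $e$ is Gaussian and $0<\gamma\le2/(L+1)$. There is a constant $C_0$ such that part 1) of Theorem 2.2 holds with $\varepsilon=1$ and with $N_*$ replaced by $C_0\log q$.*

Proof: The product $\phi_\alpha(x(k))\phi_{\alpha'}(x(k))$ is bounded and depends on at most $2L$ input samples. The times $k$ can therefore be split into a bounded number of classes, within each of which these products are independent. By Hoeffding's inequality and a union bound, with probability tending to one, all $\langle\phi_\alpha,\phi_{\alpha'}\rangle_N$ are within $C\sqrt{\log q/N}$ of their means. The same holds for $\langle e,\phi_\alpha\rangle_N$, which is Gaussian given $u$. Also, $\|e\|_N\to1$ in probability.

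Now $\theta\ge1$. For $h$ vanishing on $I(A)$, Cauchy–Schwarz and (8) give

$$\sum_\alpha|h_\alpha|\le CP_{A^c}(h)^{1/\gamma}.$$

Hence, for $g$ in the span of $e$ and the $\phi_\alpha$ with $\alpha\in I(A)$,

$$|\langle g,\Phi h\rangle_N|\le C\sqrt{\log q/N}\;(Eg^2)^{1/2}P_{A^c}(h)^{1/\gamma}.$$

For large $C_0$, these bounds yield (9) and (10) with $C_0\log q$ in place of $N_*$. They also make $\|g\|_N^2/Eg^2$ as close to one as desired. Step 2 in the proof of part 1) uses only these properties, and only for such $g$. ∎

Several remarks relate these theorems to earlier work.

- For $\gamma=1$ the threshold is $N_*\sim sM/q$. The requirement $N\ge M$ of [1] can thus be lowered by the factor $q/s$ with equal weights, and by no more. For cubic systems, the data length is asymptotic to $sq^2/6$ at $\gamma=1$ and to $s^2q/6$ at $\gamma=2/3$. Theorem 2.3 applies at $\gamma=1/2$.

- For fixed $s$ and bounded iid inputs, the ordinary Lasso in an orthonormal basis needs only $O(\log q)$ data, by coherence arguments of the kind in [3, 4]. For large $q$, grouping by variables therefore costs data unless $\gamma\le2/(L+1)$. With Gaussian noise and a fixed signal-to-noise ratio, order $\log q$ is necessary for any method, by Fano's inequality.

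- For Gaussian inputs and Hermite polynomials, $E(\partial f/\partial x_i)^2=\sum_\alpha\alpha_i\beta_\alpha^{*2}$. The three theorems and their proofs remain valid if $\eta_i(\beta)^2$ is replaced by $\sum_\alpha\alpha_i\beta_\alpha^2$. This change preserves (4), can only increase $\eta_i$, and does not affect vectors supported on $\mathcal M(A)$.

- Overlapping groups of this type appear in [5, 6, 7], derivative penalties in [8], and concave powers of group or derivative norms in [9, 10]. The error bounds of Qi and Li [11] assume that the largest group has size $O(N)$, which here means that $N$ is at least of order $q^{L-1}$. The analysis of interaction models in [12] concerns penalties comparable to the $\ell_1$ norm, which $P$ is not. Zhu et al. [13] show that $q^{L-1+\delta}$ independent samples, for any $\delta>0$, suffice for a derivative-based reweighting method on the hypercube.

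- Sharp thresholds for convex penalties are known for Gaussian designs with independent rows [14, 15, 16]. Theorem 2.2 also covers nonconvex penalties and a polynomial design generated by one trajectory. By Theorem 2.1, its constant is optimal over all matrices. We know of no earlier derivation of (5) or of the critical exponent $2/(L+1)$ for this problem.

- Several ingredients are classical. The trace average in Theorem 2.1 is a device from the theory of widths [17]. Lemma 2.2 is a weighted form of the mixed-norm inequalities of Littlewood, Bohnenblust–Hille and Blei [18]. Lemma 2.1 combines the four-cycle test for quasi-randomness [19] with cumulant bounds for dependency graphs [20]. The projection argument leading to (11) adapts the exact recovery condition used in [4].

## 3. An example with least squares weights

The estimator of [1] uses unequal weights, and the examples there use monomials. It is defined only for $N\ge M$, and it can need far more data than that. Consider the pure delay

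$$y(k)=u(k-d)+v(k),\tag{14}$$

where $u$ is iid standard Gaussian, $v$ is iid zero-mean Gaussian with fixed variance $\sigma^2>0$, and $d$ is uniform on $\{1,\dots,q\}$. These are mutually independent.

Let $\Phi$ now contain all monomials of degrees $1$ to $L$, and let $\hat\beta$ be the least squares estimate. The estimator minimizes

$$\tfrac12\|Y-\Phi\beta\|_N^2+\sum_{i=1}^q\lambda_i\eta_i(\beta),\qquad\lambda_i=\frac\lambda{\eta_i(\hat\beta)}.\tag{15}$$

The choice in [1] is $\lambda=N^{-\mu}$ with $1/2<\mu<1$. Say that $\lambda$ *succeeds* if $\Phi^T\Phi>0$ and the minimizer of (15) selects $x_d$ and no other variable.

**Theorem 3.1** *Consider (14) and (15), with $L$ fixed and $q\to\infty$.*

*1) Let $L\ge2$ and fix $1/2<\mu<1$. If $N=o(q^{(L-1)/(1-\mu)})$, the probability that $\lambda=N^{-\mu}$ succeeds tends to zero.*

*2) Let $L\ge7$. If $N=o(q^{\lfloor(3L-5)/2\rfloor})$, the probability that some $\lambda>0$ succeeds tends to zero.*

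Both exponents exceed $L$, whereas $M$ is of order $q^L$.

Proof: We may assume $N\ge M$ and restrict attention to $\Phi^T\Phi>0$. Put $\omega=(N/q^{L-1})^{1/2}$, which tends to infinity. We use Lemma 2.1 for the Hermite basis, with $\nu=1$ and $\xi=1/4$. Products of distinct variables are the same in both bases. Events of vanishing probability are discarded throughout.

The least squares error $z=\hat\beta-\beta^*=(\Phi^T\Phi)^{-1}\Phi^Tv$ is independent of $d$. Given $u$, its restriction to $S_i$ is centered Gaussian with covariance at least $\sigma^2(\Phi_{S_i}^T\Phi_{S_i})^{-1}$. By Facts 1 and 2, all columns of $\Phi$ have squared norm at most $CN$. At least half of the eigenvalues of this covariance are therefore at least $c/N$. Since $|S_i|\ge cq^{L-1}$, the chi-square lower tail and a union bound give

$$\eta_i(z)\ge c/\omega\qquad\text{for all }i.\tag{16}$$

Suppose $\lambda$ succeeds, and let $r$ be the residual of the minimizer. For every $h$ that vanishes on the pure powers of $x_d$, the derivative of $\eta_d$ at the minimizer in direction $h$ is zero. Optimality thus gives

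$$\langle r,\Phi h\rangle_N\le\sum_{i\ne d}\lambda_i\eta_i(h).\tag{17}$$

Fix $0<\rho<1$, on which constants may now depend. Let $T$ be any set of at least $\rho q$ lags with $d\notin T$. Put $h_\alpha=\langle r,\phi_\alpha\rangle_N$ on $\mathcal M(T)$, and $h_\alpha=0$ elsewhere. The residual is the sample vector of some $g\in H_{\{d\}}$ with $Eg^2\ge\sigma^2$. Lemma 2.1(c), with $t$ the indicator of $T$, gives $\|h\|^2\ge cq^L/N$. On the other hand, (17) gives $\|h\|^2\le\sqrt{Lq}\,\|h\|\max_{i\in T}\lambda_i$. Therefore

$$\max_{i\in T}\lambda_i\ge c/\omega.\tag{18}$$

Since Lemma 2.1 is uniform in $g$ and $t$, both $T$ and $\lambda$ may depend on the data.

(1) By (16), $\lambda_i\le C\omega N^{-\mu}$ for all $i\ne d$. Then (18) gives $\omega^2\ge cN^\mu$, that is, $N^{1-\mu}\ge cq^{L-1}$. This contradicts the assumption on $N$.

(2) Put $m=\lfloor(L-1)/2\rfloor$, so that $N=o(q^{L+m-2})$. Let

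$$T=\{i\ne d:\eta_i(z)\ge\eta_d(z)\},\qquad n=|T|.$$

Since $d$ is uniform and independent of $z$, we have $n\ge\rho q$ with probability at least $1-\rho-1/q$. We work on this event. For $i\in T$, (16) gives

$$\frac{\lambda_i}{\lambda_d}\le\frac{1+\eta_d(z)}{\eta_i(z)}\le C\omega.\tag{19}$$

With (18), this yields $\lambda_d\ge c\omega^{-2}$. Hence $\sqrt N\lambda_d\ge cq^{(L-m)/2}$, and so $q^\xi/\sqrt N=o(\lambda_d)$.

Let $b\ne0$ be the vector of estimated coefficients of $x_d,\dots,x_d^L$, and let $b^*=(1,0,\dots,0)^T$ be its true value. Put $\zeta=b/\|b\|$. Optimality in these coordinates reads

$$\langle r,x_d^j\rangle_N=\lambda_d\zeta_j,\qquad j=1,\dots,L.$$

By Lemma 2.1(a), the empirical Gram matrix $G$ of these powers has eigenvalues in $[c,C]$, and $\langle v,x_d^j\rangle_N=o(\lambda_d)$. Thus $b^*-b=\lambda_dG^{-1}(\zeta+o(1))$. It follows that

$$\zeta_1=\|b\|+\zeta^T(b^*-b)\ge\|b\|+c\lambda_d,\qquad 1=\|b^*\|\le\|b\|+C\lambda_d.$$

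Therefore $\zeta_1\ge c$, and $\langle r,x_d\rangle_N\ge c\lambda_d$.

For an $m$-element set $U\subset T$, the monomial $\varphi_U=x_d\prod_{i\in U}x_i^2$ belongs to the basis. The difference $\varphi_U-x_d$ is orthogonal in expectation to $v$ and to every power of $x_d$. By Facts 1 and 2, its empirical inner products with $v,x_d,\dots,x_d^L$ are at most $q^\xi/\sqrt N$ in magnitude, simultaneously for all $d$ and all $U$ not containing $d$. Since $\|b^*-b\|\le C\lambda_d$,

$$\langle r,\varphi_U\rangle_N=\langle r,x_d\rangle_N+o(\lambda_d)\ge c\lambda_d.$$

Apply (17) to the coefficient vector of $\sum_U\varphi_U$, and use (19). This gives

$$c\lambda_d\binom nm\le C\omega\lambda_d\,n\binom{n-1}{m-1}^{1/2}.$$

Hence $\omega\ge cq^{(m-1)/2}$, that is, $N\ge cq^{L+m-2}$, a contradiction. The probability of success is thus at most $\rho+o(1)$, and $\rho$ was arbitrary. ∎

The mechanism in part 2) is that an average of many squared irrelevant variables is nearly constant. Multiplying $x_d$ by several such averages changes the output very little, but spreads one coefficient over many terms whose total group norm is small. The weights compensate for this only on a very long record.

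## 4. Concluding remarks

For equally weighted overlap group penalties with fixed $L$ and $s\ge L$, the data length needed to identify all $s$-variable systems is asymptotically $\binom qL(s/q)^{2/\gamma-1}$ when $\gamma>2/(L+1)$ and the noise is small enough relative to the contributions. An iid input with an orthonormal basis attains this value, so open-loop input design cannot improve it. Polynomial growth in $q$ disappears at $\gamma=2/(L+1)$. Least squares weights in the monomial basis can require more data than there are coefficients.

Several questions remain open. The upper bounds keep $s$ fixed, although Theorem 2.1 holds for all $L\le s\le q$. The lower bounds in Theorem 3.1 are not claimed to be sharp. Feedback experiments and autoregressive models are not covered, because there $\Phi$ depends on the unknown system. Finally, (2) is nonconvex for $\gamma<1$, and it would be useful to know whether a local algorithm reaches the same threshold.
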